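# ON THE LIMITS AND THE POWER OF RANDOMIZED PARALLEL LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless search rules that see the energy differences to all neighbors of the current vertex and are meant to work on every finite graph. Such a rule either satisfies detailed balance exactly, with a Boltzmann factor, or gives the global minimum exponentially small invariant mass on some trees. We determine all such algorithms of Freidlin–Wentzell type whose invariant measures concentrate on the global minima. Under monotone cooling none of them has a better convergence exponent than simulated annealing with two-step proposals. Löwe's algorithm improves the exponent of ordinary simulated annealing by a factor between one and two.

Far from equilibrium the gain can be much larger. Started from the full vertex set, Löwe's algorithm finds a planted clique of size $k$, where $\sqrt n\ll k\le n^\alpha$ and $\alpha<1$, in $2n$ steps at all inverse temperatures above $C(\log n)/k$. On sets of size at least $\ell$, where $\log n\ll \ell\le k/2$, simulated annealing for the same energy needs superpolynomial time under every schedule.

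**Key words and phrases.** Parallel local search, Simulated Annealing, Detailed balance, Cooling schedules, Planted clique.

## 1. Introduction

Suppose that a function $U$ on the vertices of a finite connected graph is to be minimized by walking along the edges. Simulated Annealing (SA) [K83] inspects one random neighbor at a time. Löwe [L] proposed to evaluate all neighbors at once, and to draw the next vertex from the Gibbs distribution on the closed neighborhood. The invariant measure of this chain is not the Gibbs measure of $U$. Löwe showed that it nevertheless concentrates on the minima of $U$, and he gave a logarithmic cooling schedule.

This leaves two questions. A search that knows its whole neighborhood could use that knowledge in countless ways. Which of them still find the minimum, and how fast is the best one? And is there a natural problem that the parallel algorithm solves while SA does not?

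For a given algorithm the asymptotic theory is well developed. Hajek [Ha88] found the exact condition on the cooling schedule of SA, and Holley and Stroock [HS88] related the cooling constant to the spectral gap. Catoni and Trouvé [C99], [T96] obtained the best convergence exponent of any family of chains of Freidlin–Wentzell type. Much of this work was motivated by parallel algorithms [A92].

The results we know about whole classes of algorithms start from reversibility. Schuur [S97] described the sequential acceptance rules that satisfy detailed balance. Zanella [Z20] considered rules that weight each neighbor by a function of its energy difference, and singled out the locally balanced weights. Pozza and Zanella [PZ24] bounded the gain of reversible multiproposal samplers.

Our first aim is to answer the first question without assuming reversibility, a Gibbs measure, or any formula for the rule. We assume only that the rule has no memory and sees the energy differences to the neighbors, and we ask it to work on all finite graphs. We prove the following.

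* A rule is either locally balanced, up to waiting times, or exponentially worse than a blind guess on some trees (Theorem 3.1).
* If the invariant measures of a family of rules always concentrate on the minima, then the same form holds to leading exponential order (Theorem 3.2). For Freidlin–Wentzell families this gives a complete list (Corollary 3.5).
* Under monotone cooling, no algorithm on that list has a better exponent than SA with proposals at distance at most two. The exponent of Löwe's algorithm is at least that of ordinary SA and at most twice as large (Theorem 4.2, for a unique minimizer).

The main argument repeats a piece of a landscape many times, so that any violation of balance becomes a drift. It is in the spirit of Kolmogorov's cycle criterion and of Livšic's theorem [Li71].

Our second aim is to show that the remaining freedom matters greatly on large instances. We use the planted clique problem. There the Metropolis process on cliques is known to fail [J92], [CMZ23], while deleting vertices of least degree succeeds [FR10].

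Gheissari, Jagannath and Xu [GJX25] ran the chain of [L] on a relaxed energy. They proved that it finds cliques of size $C\sqrt n$ when $\beta\ge C\log n$, where it follows steepest descent. They conjectured that a large constant $\beta$ suffices, and asked for a comparison with Glauber dynamics. Theorem 5.1 proves success for clique sizes $C\sqrt n\le k\le n^\alpha$ and all $\beta\ge C(\log n)/k$, which settles the conjecture for these sizes.

Theorem 5.2 shows that SA fails under every schedule, even an adaptive one, once sets of size $O(\log n)$ are excluded. Without this exclusion we prove failure only for inverse temperatures tending to zero. Lower bounds for arbitrary schedules on specially constructed instances were obtained in [CMRW23].

Section 2 defines the algorithms. Section 3 classifies them, Section 4 compares their speed, and Section 5 treats planted cliques.

## 2. The Model

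A *landscape* is a finite connected simple graph $(X,E)$ with $|X|\ge2$, together with a function $U:X\to\mathbb R$. We write $U_{\min}$ for the set of minimizers, and $\kappa_x$ for a vertex of least energy among $x$ and its neighbors. We call $x$ a *local minimum* if no neighbor is lower and some neighbor is higher.

The *view* from $x$ is the multiset
$$\sigma_x=\{U(y)-U(x):\ y\sim x\}.$$
A *rule* $Q$ assigns a number $Q(\sigma,\delta)\ge0$ to each view $\sigma$ and each entry $\delta$ of $\sigma$. For each view these numbers, counted with multiplicity, have sum at most one. On every landscape the rule defines the Markov chain
$$q(x,y)=Q(\sigma_x,U(y)-U(x)),\qquad y\sim x,$$
which stays at $x$ with the remaining probability. No regularity of $Q$ is assumed.

An *algorithm* is a family of rules $(Q_\beta)_{\beta\ge0}$. Given a schedule $(\beta_t)$, the search process $(Y_t)$ uses $Q_{\beta_t}$ in step $t$. Our two main examples are
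$$\text{SA:}\quad Q_\beta(\sigma,\delta)=\frac{e^{-\beta\delta^+}}{|\sigma|},\qquad\qquad \text{Löwe:}\quad Q_\beta(\sigma,\delta)=\frac{e^{-\beta\delta}}{1+\sum_{\delta'\in\sigma}e^{-\beta\delta'}}.$$
The second is the algorithm of [L], in discrete time and with uniform base weights on the closed neighborhood.

We use two notions of correctness. Both refer to all invariant probability measures, should there be several.

**(S)** A rule is *sound* if $\pi(U_{\min})\ge e^{-o(|X|)}$ along every sequence of landscapes with $|X|\to\infty$ whose views belong to one finite set.

**(R)** An algorithm is *reliable* if $\pi_\beta(U_{\min})\to1$ as $\beta\to\infty$ on every fixed landscape.

Condition (S) asks very little, since a uniformly random vertex is optimal with probability at least $1/|X|$.

An algorithm is of *Freidlin–Wentzell type* if each of its probabilities, including that of staying, either vanishes identically or lies within constant factors of $e^{-\beta c}$ for some $c\ge0$. The constants may depend on the view. We call $c=c(x,y)$ the *cost* of the move.

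## 3. On the Form of a Correct Algorithm

**Theorem 3.1.** *A rule is sound if and only if there are $\lambda\ge0$, a positive function $f$ on $\mathbb R$ and a positive function $Z$ on views such that*
$$Q(\sigma,\delta)=\frac{f(\delta)}{Z(\sigma)},\qquad f(\delta)=e^{-\lambda\delta}f(-\delta). \tag{1}$$
*In that case the chain is reversible on every landscape, with $\pi(x)\propto Z(\sigma_x)e^{-\lambda U(x)}$. A rule that is not of this form violates (S) on a sequence of trees.*

Thus the odds of moving to $y$ rather than to $y'$ cannot depend on any third neighbor. The rest of the neighborhood can only determine how long the search waits. For SA we have $\lambda=\beta$, and for Löwe's rule $\lambda=2\beta$. The reversibility of the latter was noted in [GJX25].

To state the low temperature version, we associate with a function $\omega$ on $[0,\infty)$ and a function $h$ on views the heights
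$$W(x,y)=\min\{U(x),U(y)\}+\omega(|U(x)-U(y)|),\qquad V(x)=U(x)+h(\sigma_x). \tag{2}$$

**Theorem 3.2.** *For every reliable algorithm there are numbers $\lambda_\beta\to\infty$ and functions $\omega_\beta,h_\beta$ with the following property. On every landscape with nonconstant $U$, the heights (2) satisfy, as $\beta\to\infty$,*

*(a) $q_\beta(x,y)=\exp\big(-\lambda_\beta(W_\beta(x,y)-V_\beta(x)+o(1))\big)$ for $y\sim x$;*

*(b) $W_\beta(x,y)\ge\min\{U(x),U(y)\}-o(1)$ and $V_\beta(x)\ge U(\kappa_x)-o(1)$, and $V_\beta(x)=U(x)+o(1)$ at local minima;*

*(c) $\pi_\beta(x)=\exp\big(-\lambda_\beta(V_\beta(x)-\min U+o(1))\big)$.*

So the local minima must receive Boltzmann weights, however the algorithm depends on $\beta$.

We prepare the two proofs together. First, no move can be forbidden. Take a star whose center $x$ has view $\sigma$, and let $y$ be a leaf with $U(y)-U(x)=\delta$. Attach to $y$ a long path descending in unit steps, so that its end is the unique minimizer. If $Q(\sigma,\delta)=0$, then the side of the edge $xy$ that contains $x$ is closed, and it carries an invariant measure with $\pi(U_{\min})=0$. Hence $Q(\sigma,\delta)>0$ under (S), and $Q_\beta(\sigma,\delta)>0$ for large $\beta$ under (R).

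On a tree the chain is therefore irreducible and reversible. We write
$$F(xy)=\pi(x)q(x,y)=\pi(y)q(y,x)$$
for the flow through an edge.

A *segment* $w$ is a tree landscape with at least three vertices and two distinguished leaves, the entry and the exit, each having the same energy as its neighbor. Let $x_0,\dots,x_r$ be the path from entry to exit, and put
$$\rho(w)=U(x_r)-U(x_0),\qquad A(w)=\sum_{i=1}^{r-1}\log\frac{q(x_i,x_{i-1})}{q(x_i,x_{i+1})}=\log\frac{F(x_0x_1)}{F(x_{r-1}x_r)}.$$

To form the product $ww'$ of two segments, shift the energies of $w'$ until its entry is level with the exit of $w$. Then delete these two leaves and join their former neighbors by an edge. Every remaining vertex keeps its view, so $\rho$ and $A$ are additive. Both change sign when entry and exit are exchanged, which we denote by $w^{-1}$.

Let $w_0$ be the path with energies $0,0,1,1$, and define
$$\lambda=A(w_0).$$

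**Lemma 3.3.** *Under (S) we have $\lambda\ge0$ and $A(w)=\lambda\rho(w)$ for every segment $w$. Under (R) we have $\lambda_\beta\to\infty$ and $A_\beta(w)=\lambda_\beta(\rho(w)+o(1))$ for every segment $w$.*

*Proof.* Let $v$ be a segment with $\rho(v)>0$, and let $K$ exceed the oscillation of the energy on $v$. Attach a new vertex $a$ to the entry of $v^n$ and a new vertex $b$ to its exit, each lower by $K$ than the leaf to which it is attached.

The resulting trees have $O(n)$ vertices, and their views belong to a finite set independent of $n$. Successive copies of $v$ lie higher and higher, and $U(b)=U(a)+n\rho(v)$. So $a$ is the unique minimizer. The two ends of the tree have the same views, and therefore
$$\frac{\pi(a)}{\pi(b)}=e^{nA(v)}.$$
Under (S), letting $n\to\infty$ gives $A(v)\ge0$. Under (R), taking $n=1$ gives $A_\beta(v)\to\infty$. The choice $v=w_0$ proves the assertions about $\lambda$.

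Now let $w$ be arbitrary, and take integers $i\ge1$ and $j$ with $j/i<\rho(w)$. The segment $v=w^iw_0^{-j}$ has $\rho(v)>0$. Hence $A(w)\ge(j/i)\lambda$, for all large $\beta$ in the case (R). Let $j/i$ increase to $\rho(w)$, and apply the same argument to $w^{-1}$. □

*Proof of Theorem 3.1.* Assume (S), and define
$$f(\delta)=\frac{Q(\{0,\delta\},\delta)}{Q(\{0,\delta\},0)}.$$
The path with energies $0,0,\delta,\delta$ has $e^{-A}=f(\delta)/f(-\delta)$. By Lemma 3.3,
$$f(\delta)=e^{-\lambda\delta}f(-\delta). \tag{3}$$

Next take a star whose center has view $\sigma$, and two distinct leaves $y,y'$ with differences $\delta,\delta'$. Attach to $y$ an entry, and to $y'$ an exit, each level with its neighbor. Lemma 3.3 applied to this segment gives
$$f(-\delta)\cdot\frac{Q(\sigma,\delta')}{Q(\sigma,\delta)}\cdot\frac1{f(-\delta')}=e^{-\lambda(\delta'-\delta)}.$$
By (3) this means
$$\frac{Q(\sigma,\delta')}{f(\delta')}=\frac{Q(\sigma,\delta)}{f(\delta)}. \tag{4}$$
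So (1) holds with $Z(\sigma)=f(\min\sigma)/Q(\sigma,\min\sigma)$. We have used (S) only on trees.

Conversely, (1) gives detailed balance for $Z(\sigma_x)e^{-\lambda U(x)}$. On a finite set of views $Z$ is bounded above and away from zero. Since $\lambda\ge0$, it follows that $\pi(U_{\min})\ge \mathrm{const}/|X|$. □

To pass from trees to general graphs in Theorem 3.2 we use, as in [L], the Matrix Tree Theorem (see [FW84], Chapter 6).

**Theorem 3.4.** *The invariant measure of a finite irreducible chain is proportional to $x\mapsto\sum_T\prod_{(y,z)\in T}q(y,z)$, where $T$ runs over the spanning trees directed towards $x$.*

*Proof of Theorem 3.2.* Define $f_\beta$ and $Z_\beta$ as in the last proof. By Lemma 3.3, the identities (3) and (4) hold up to factors $e^{o(\lambda_\beta)}$. This is (a), with
$$\omega_\beta=-\lambda_\beta^{-1}\log f_\beta\ \text{ on }[0,\infty),\qquad h_\beta=-\lambda_\beta^{-1}\log Z_\beta .$$
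Subtracting the same number from $\omega_\beta$ and $h_\beta$ does not affect (a), so we may assume $h_\beta(\{1\})=0$.

By (a), a spanning tree $T$ directed towards $x$ has weight
$$\exp\Big(-\lambda_\beta\Big(V_\beta(x)+\sum_{yz\in T}W_\beta(y,z)-\sum_{y\in X}V_\beta(y)+o(1)\Big)\Big).$$
As $W_\beta$ is symmetric, the two sums do not depend on the root. Theorem 3.4 gives
$$\pi_\beta(x)/\pi_\beta(y)=\exp\big(-\lambda_\beta(V_\beta(x)-V_\beta(y)+o(1))\big). \tag{5}$$

Let $\sigma$ be the view from a local minimum, with $z$ entries equal to zero, and let $\tau$ be any view. Take a complete graph on $z+1$ vertices of energy zero, and give each of them pendant neighbors so that its view is $\sigma$. Take also a star whose center has view $\tau$ and whose lowest vertex has energy $\varepsilon>0$. Join one of the pendant vertices to a leaf of the star.

All minimizers of this landscape have view $\sigma$, and the center of the star is not a minimizer. By (R) and (5),
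$$\varepsilon-\min(\tau\cup\{0\})+h_\beta(\tau)\ge h_\beta(\sigma)-o(1).$$
Here $\varepsilon>0$ is arbitrary. The choice $\sigma=\{1\}$ gives $V_\beta(x)\ge U(\kappa_x)-o(1)$ for all $x$. The choice $\tau=\{1\}$ then gives $h_\beta(\sigma)=o(1)$ for the view from any local minimum.

Finally, apply (a) and $q_\beta\le1$ at a vertex with view $\{\delta,1\}$, where $\delta\ge0$. This gives $\omega_\beta(\delta)\ge-o(1)$, and (b) is proved. Some minimizer of a nonconstant $U$ has a higher neighbor, so $\min V_\beta=\min U+o(1)$. Now (c) follows from (5). □

**Corollary 3.5.** *An algorithm of Freidlin–Wentzell type is reliable if and only if all moves to neighbors are possible and*
$$c(x,y)=\lambda\,(W(x,y)-V(x)) \tag{6}$$
*for some $\lambda>0$ and heights of the form (2) such that*

* *$V(x)=U(x)$ if $x$ is a local minimum,*
* *$V(x)>U(\kappa_x)$ if $x$ has a lower neighbor,*
* *$V(x)\ge U(x)$ if all neighbors are level with $x$.*

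*In this case $W(x,y)\ge\min\{U(x),U(y)\}$.*

*Proof.* Under (6), Theorem 3.4 shows that $\pi_\beta(x)$ is of order $e^{-\beta\lambda(V(x)-\min V)}$. If $U$ is nonconstant, the three conditions give $\min V=\min U$, and $V>\min U$ outside $U_{\min}$. So they imply (R).

Conversely, assume (R). In the last proof we now have $\lambda_\beta=\lambda\beta+O(1)$ with $\lambda>0$, and $\omega_\beta,h_\beta$ converge pointwise. Passing to the limit in (a) and (b) gives everything except the strictness of the second condition. For this, apply (R) to the star whose center has view $\sigma_x$. □

**Remark 3.6.** An algorithm that only ranks the current vertex and its neighbors is never reliable. Indeed, it gives the same $A$ to the paths $0,0,1,1$ and $0,0,2,2$.

The parallel trial rule of the Digital Annealer [A19] lets each neighbor take an independent Metropolis test, and moves to a uniformly chosen one among those that pass. Its moves have the probabilities of SA up to constant factors, so it is reliable. But it is not sound for any $\beta>0$. Two neighbors with acceptance probabilities $a\ne b$ are chosen with odds $a(1-b/2):b(1-a/2)$. A third neighbor that always passes changes these odds to $a(1-b/3):b(1-a/3)$, contrary to (1).

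## 4. On the Speed of Convergence

In this section $U$ has a unique minimizer $x_*$, and all algorithms are reliable and of Freidlin–Wentzell type. With $W,V$ from Corollary 3.5, let $H(x)$ be the minimum, over paths from $x$ to $x_*$, of the largest value of $W$ on the path. Put
$$m=\max_{x\ne x_*}\big(H(x)-V(x)\big),\qquad D=\max_{x\ne x_*}\frac{H(x)-V(x)}{V(x)-V(x_*)}. \tag{7}$$
For costs of the form (6), the theorems of Trouvé and Catoni ([T96], [C99]) read as follows.

**Theorem 4.1.** *Let $m>0$. For a nondecreasing schedule $\beta_t\to\infty$, we have $\mathbb P_x(Y_t=x_*)\to1$ for all $x$ if and only if $\sum_te^{-\lambda m\beta_t}=\infty$. Moreover,*
$$\inf_{\beta_1\le\dots\le\beta_T}\ \max_x\ \mathbb P_x(Y_T\ne x_*)=T^{-1/D+o(1)}.$$

Let $H_1,m_1,D_1$ be the quantities obtained from $V=U$ and $W(x,y)=\max\{U(x),U(y)\}$. These are the constants of SA. Let $H_2,m_2,D_2$ be obtained from $V=U$ and $W(x,y)=\min\{U(x),U(y)\}$. The latter edge heights also occur in Choi's accelerated annealing [Ch19].

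Every edge of a path has an endpoint at or below a given level exactly when no two consecutive vertices lie above it. Hence $m_2$ and $D_2$, when positive, are the constants of SA on the graph that joins all vertices at distance at most two.

**Theorem 4.2.** *(a) If $m_2>0$, then every reliable algorithm of Freidlin–Wentzell type has $m\ge m_2$ and $D\ge D_2$. So under any nondecreasing schedule its error after $T$ steps, from the worst start, is at least $T^{-1/D_2-o(1)}$. For each $\varepsilon>0$ there is one such algorithm with $m\le m_2+\varepsilon$ on all these landscapes.*

*(b) If $m_1>0$, then Löwe's algorithm has $m_1/2\le m\le m_1$ and $D_1/2\le D\le D_1$.*

*Proof.* (a) Let $H_2(x)>U(x)$. No nonincreasing path leads from $x$ to $x_*$, so some nonincreasing path leads to a local minimum $y\ne x_*$. Since $H_2(x)\le\max\{U(x),H_2(y)\}$, we have $H_2(y)\ge H_2(x)$. Corollary 3.5 gives
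$$H(y)\ge H_2(y),\qquad V(y)=U(y)\le U(x),\qquad V(x_*)=U(x_*).$$
This proves both lower bounds.

For the last assertion take $\omega\equiv\varepsilon$ and $V(x)=\min\{U(x),U(\kappa_x)+\varepsilon\}$, and put
$$q_\beta(x,y)=\frac{e^{-\beta(W(x,y)-V(x))}}{2|\sigma_x|}.$$
Since $W(x,y)\ge V(x)$, this defines an algorithm. It is reliable by Corollary 3.5, and it has $H=H_2+\varepsilon$. If $V(x)=U(x)$, then $H(x)-V(x)\le m_2+\varepsilon$. Otherwise $H(x)-V(x)=H_2(x)-U(\kappa_x)$, and a path that first moves to $\kappa_x$ shows that this is at most $m_2$.

(b) Here $c(x,y)=U(y)-U(\kappa_x)$, so that
$$\lambda=2,\qquad W(x,y)=\tfrac12\big(U(x)+U(y)\big),\qquad V(x)=\tfrac12\big(U(x)+U(\kappa_x)\big).$$
Suppose that $x$ has a lower neighbor and $H(x)>V(x)$. Since $W(x,\kappa_x)=V(x)$, we have $\kappa_x\ne x_*$ and $H(\kappa_x)\ge H(x)$, while $V(\kappa_x)<V(x)$. So positive maxima in (7) are attained at vertices without lower neighbors. There $V=U$, and $H\le H_1$ gives the upper bounds.

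Now let $x$ attain $m_1$, or $D_1$. Consider the vertices that can be reached from $x$ through energies strictly below $H_1(x)$. They differ from $x_*$ and have the same value of $H_1$, so by maximality none is lower than $x$. In particular $V(x)=U(x)$. Every path to $x_*$ leaves this set by an edge with $W\ge\frac12(U(x)+H_1(x))$. This gives the lower bounds. □

The factor two in (b) is attained on the path with energies $0,2,1$.

## 5. On the Planted Clique Problem

So far the landscape was fixed and the running time tended to infinity. We now let the instance grow.

Fix $P\subset[n]=\{1,\dots,n\}$ with $|P|=k$. Join all pairs in $P$, and join every other pair independently with probability $1/2$. We call the elements of $[n]$ *points*, and those of $P$ *planted*. Following [GJX25], fix $\gamma>3$ and put, for $S\subset[n]$,
$$U(S)=\gamma\cdot\#\{\text{unjoined pairs in }S\}-\#\{\text{joined pairs in }S\}.$$
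Let $X_\ell$ be the landscape of all sets with at least $\ell$ points, two sets being neighbors if they differ in one point. The landscape of [GJX25] is $X_0$. We fix $\alpha<1$, and constants may depend on $\alpha$ and $\gamma$.

**Theorem 5.1.** *There is a constant $C$ with the following property. Let $C\sqrt n\le k\le n^\alpha$ and $0\le\ell\le k/2$, and let $(\beta_t)$ be deterministic with $\beta_t\ge C(\log n)/k$. Then Löwe's algorithm on $X_\ell$, started at $[n]$, satisfies*
$$\mathbb P(Y_{2n}=P)\ge1-4e^{-k^2/(32n)}-o(1).$$

The order of the bound on $\beta$ is needed for $P$ to be stable. If $\beta k\le\frac12\log k$, each of the $k$ deletions from $P$ has weight at least $k^{-1/2}$ relative to staying.

In this section SA chooses a uniform point and proposes to add or delete it. It rejects proposals outside $X_\ell$, and accepts an energy change $\delta$ with probability $\psi(\beta_t\delta)$. We allow both $\psi(y)=\min\{1,e^{-y}\}$ and the Glauber rule $\psi(y)=1/(1+e^y)$.

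**Theorem 5.2.** *Let $k\le n^\alpha$ and $\ell/\log n\to\infty$. Put*
$$\vartheta=\frac{1-\alpha}4,\qquad \varepsilon=\max\Big\{\Big(\frac{\log n}{\ell}\Big)^{1/5},\,n^{-\vartheta}\Big\},\qquad T=n^{c/\varepsilon},$$
*where $c>0$ is a small constant. Start SA at $[n]$, and let $\beta_t\ge0$ depend in any way on the graph and on the past.*

*(a) With probability $1-o(1)$, SA on $X_\ell$ does not visit $P$ in the first $T$ steps.*

*(b) The same holds on $X_0$ if $\beta_t\le\beta^*$ for a deterministic $\beta^*=o(1)$. In this case $T$ is computed from $\ell=\lfloor\min\{n^{1/4},(\log n)/(4\gamma\beta^*)\}\rfloor$.*

For example, let $\sqrt n\ll k\le n^\alpha$ and $\ell=n^{1/4}$. Then the parallel algorithm needs $O(n^2)$ evaluations of $U$, and SA needs $\exp(n^{\Omega(1)})$ under every schedule. The same separation holds on $X_0$ when both run at $\beta=n^{-1/4}$.

We need some notation. Put $B_{uv}=0$ if $u=v$ or if both points are planted. Otherwise put $B_{uv}=1$ if they are joined and $B_{uv}=-1$ if not. Let
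$$N_u(S)=\sum_{v\in S}B_{uv},\qquad j(S)=|S\cap P|,\qquad d_u(S)=N_u(S)+1_P(u)\,j(S\setminus\{u\}).$$
Thus $d_u(S)$ counts the other points of $S$ that are joined to $u$, minus those that are not. It follows that
$$\Delta_u(S):=U(S\cup\{u\})-U(S\setminus\{u\})=\frac{\gamma-1}2\,|S\setminus\{u\}|-\frac{\gamma+1}2\,d_u(S). \tag{8}$$

**Lemma 5.3.** *With probability $1-o(1)$ we have $\|B\|\le10\sqrt n$, and the following holds for all sets $S$, integers $s\ge|S|$ and $\eta>0$ with $\eta^2s>400\log n$. At most $400\eta^{-2}\log n$ points $u$ satisfy $|N_u(S)|>\eta s$.*

*Proof.* For a unit vector $\xi$, Hoeffding's inequality gives $\mathbb P(|\xi^{\mathsf T}B\xi|>y)\le2e^{-y^2/4}$. The unit sphere of $\mathbb R^i$ has a $\frac14$-net of size at most $9^i$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So the probability that some principal submatrix of order $i$ has norm above $10\sqrt{i\log(en/i)}$ is at most
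$$2(en/i)^i\,9^i\,(en/i)^{-25i/4}\le2(en/i)^{-3i}.$$
The sum over $i$ is $o(1)$.

Assume that no such submatrix exists, and let $R$ be any set of at most $s$ points with $|N_u(S)|>\eta s$. Applying the submatrix on $S\cup R$ to the indicator of $S$ gives $|R|\eta^2s^2\le400s^2\log n$. Hence $|R|\le400\eta^{-2}\log n<s$, which proves the claim. □

The next lemma carries the deferred exposure argument of [FR10] and [GJX25] over to positive temperature, by means of rejection sampling.

**Lemma 5.4.** *Let $\theta_t\ge0$ be deterministic. Put $S_0=[n]$, and obtain $S_{t+1}$ by deleting $v\in S_t$ with probability proportional to $e^{-\theta_td_v(S_t)}$. Then for $u\in P$ and $y>0$,*
$$\mathbb P\big(N_u(S_t)<-y\text{ for some }t\text{ with }u\in S_t\big)\le e^{-y^2/(2n)}.$$

*Proof.* Consider the process that never deletes $u$ and chooses among the other points with the same weights. The two processes can be coupled to agree until $u$ is deleted, so it suffices to treat the new one.

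Reveal the whole graph except for the signs $B_{uv}$ with $v\notin P$. The weight of a planted point other than $u$ does not involve these signs. The weight of $v\notin P$ is $a_ve^{-\theta_tB_{uv}}$, where $a_v$ does not involve them either.

Perform a step as follows. Propose a point with probability proportional to its weight, using the upper bound $a_ve^{\theta_t}$ for each point whose sign is still hidden. If the weight of the proposed point was known, accept it. Otherwise reveal its sign, and accept with probability $1$ if the sign is $-1$ and with probability $e^{-2\theta_t}$ if it is $+1$. After a rejection, start again. In every round each point is accepted with probability proportional to its true weight, so the step has the correct law.

The choice of the next sign to be revealed never depends on a hidden sign. Hence the $n-k$ signs, in the order in which they are revealed, are independent and fair. After each step, all points with a hidden sign are present, and all present points with a revealed sign have sign $+1$. So $N_u(S_t)$ is at least the sum of the hidden signs, which is a tail sum of this sequence. The maximal form of Hoeffding's inequality finishes the proof. □

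*Proof of Theorem 5.1.* Fix $\eta>0$ with $(\gamma+2)\eta\le1/100$ and $\eta<(\gamma-3)/4$. The *gain* of a step is the decrease of $U$. Call a step *accurate* if its gain is within $\eta k$ of the best available gain. A step is inaccurate with probability at most $(n+1)e^{-\beta_t\eta k}$. So for large $C$ the first $2n$ steps are all accurate with probability $1-o(1)$.

By (8), the algorithm can be coupled with the process of Lemma 5.4, with $\theta_t=(\gamma+1)\beta_t/2$, as long as it only deletes points and has more than $\ell$ of them. Call $u\in P$ *good* if $N_u\ge-k/4$ in that process as long as $u$ is present. By Lemma 5.4 and Markov's inequality, at least $3k/4$ points are good, except with probability $4e^{-k^2/(32n)}$.

We assume these events and the conclusion of Lemma 5.3. We also assume $\max_u|N_u(P)|\le\eta k$, which has probability $1-o(1)$ by Hoeffding's inequality.

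*First phase.* Suppose that the current set $S$ contains all good points and more than $k$ unplanted points, and put $s=|S|$. Since $\sum_{v\in S}N_v(S)^2\le100ns$, some unplanted $v\in S$ has $d_v(S)\le15\sqrt n$. For large $C$, deleting it gains at least $s+(\gamma-3)k/4$ by (8). Staying gains nothing and an addition gains at most $s$. So an accurate step is a deletion.

A good point has $d_u(S)\ge k/2-1$, so deleting it is not accurate. By induction, within $n$ steps we reach a set with exactly $k$ unplanted points and $j(S)\ge3k/4$.

*Second phase.* Let $K=\lceil4\gamma+10\rceil$ and consider the next $Kk$ steps. Apply Lemma 5.3 to the current set once every $\lfloor\eta k\rfloor$ steps, with $s=(K+2)k$ and threshold $\eta k$. This gives a set $R$ of $O(\log n)$ points such that $|N_u(S)|\le2\eta k$ throughout these steps for all $u\notin R$. Call the points outside $R$ *ordinary*, and put
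$$G_1=\frac{\gamma-1}2|S|,\qquad G_2=\frac{\gamma+1}2j(S)-G_1 .$$
Up to an error of $k/100$, deleting an ordinary unplanted point gains $G_1$, and adding an ordinary planted point gains $G_2$. The opposite moves gain $-G_1$ and $-G_2$. Call these opposite moves, and staying, *wrong*. Suppose that $j(S)\ge2k/3$ and $S\triangle P\not\subset R$.

* If $S$ contains an ordinary unplanted point, a gain of $G_1-k/100$ is available, where $G_1\ge2k/3$. A wrong step gains at most $G_1-2k/3+k/100$.
* Otherwise $S$ misses an ordinary planted point, and $G_2=j(S)-O(\log n)$. A gain of $G_2-k/100$ is available, and a wrong step gains at most $k/100$.

In both cases an accurate step is not wrong and gains at least $k/2$. Hence, as long as $S\triangle P\not\subset R$, we keep $j(S)\ge3k/4-|R|\ge2k/3$ and $|S|\le3k$. In particular the size bound $\ell$ plays no role. The energy starts below $2\gamma k^2$ and stays above $-9k^2/2$. So within $Kk$ steps we have $S\triangle P\subset R$.

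Whenever $|S\triangle P|\le\eta k$, every point satisfies $|N_u(S)|\le2\eta k$. The two cases above then apply with no exceptional points, so each accurate step reduces $|S\triangle P|$. At $P$ only staying is accurate. The total number of steps needed is $n+O(k)\le2n$. □

*Proof of Theorem 5.2.* (a) Fix a graph as in Lemma 5.3. We show that $j(S)$ stays below a multiple of $b(|S|)$, where
$$b(s)=\varepsilon\,\ell^{\vartheta}s^{1-\vartheta}.$$
For $\ell\le s\le n$ we have $n^{-2\vartheta}\le b(s)/s\le\varepsilon$ and $b(s)\ge\varepsilon\ell$. Also $b(n/3)\ge k$ for large $n$. Since $\varepsilon^5\ell\ge\log n$,
$$\varepsilon^{-2}\log n=o(\varepsilon b(s)),\qquad \log T=o(\varepsilon b(s)). \tag{9}$$

Divide the run into epochs. If an epoch starts at $S$, write $s=|S|$, $j=j(S)$ and $b=b(s)$. Let $R$ be the set of points with $|N_u(S)|>\varepsilon s$, and call the other points ordinary. By Lemma 5.3 and (9), $|R|=o(\varepsilon b)$. The epoch ends after $M=\lceil\varepsilon s\rceil$ additions or deletions of ordinary points.

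We claim that the inequality $j\le2b$, which holds at the start of the run, passes from each epoch to the next with very high probability. Every set $S'$ of the epoch has $|S'\triangle S|\le2\varepsilon s$. If $j\le2b$, it follows that $j(S')\le4\varepsilon s$, so $S'\ne P$. If $s>n/2$, the claim follows from $b(n/3)\ge k$.

So let $s\le n/2$, and put $\Delta=(\gamma-1)s/2$ and $\zeta=\vartheta/10$. By (8),
$$\Delta_u(S')=(1+O(\varepsilon))\Delta\qquad\text{for all ordinary }u. \tag{10}$$

*Additions.* In a step with $\beta_t\Delta>3\log T$, an ordinary point is added with probability at most $T^{-2}$. Except with probability $1/T$, no such addition occurs in the whole run.

In any other step, (10) shows that the acceptance probabilities of ordinary additions agree up to a factor $2T^{O(\varepsilon)}$. This is at most $n^\vartheta$ if $c$ is small. At least $n/3$ ordinary points lie outside $S'$. So, given the past and given that such an addition occurs, the added point is planted with probability at most
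$$3kn^{\vartheta-1}\le3n^{-3\vartheta}=o(b/s).$$
By comparison with a binomial variable, at most $\zeta\varepsilon b$ ordinary additions in the epoch are of planted points, except with probability $e^{-\Omega(\varepsilon b)}$. Including $R$, the number of planted points then rises by at most $2\zeta\varepsilon b$ over any part of the epoch.

Let $s'$ and $j'$ be the values at the end of the epoch, so that $b(s')=(1+O(\varepsilon))b$. If $j\le b$, or if $j(S')$ ever falls below $(1-\zeta)j$, we already have $j'\le2b(s')$. It remains to treat $j>b$ when there is no such fall.

*Deletions.* By (10), the acceptance probabilities of ordinary deletions agree up to a factor $1+O(\varepsilon)$, uniformly in $\beta_t$. For the Metropolis rule they are equal. For the Glauber rule this holds because the derivative of $\log\psi(-y)$ with respect to $\log y$ is $y/(1+e^y)\le1$.

So, as long as $j(S')\ge(1-\zeta)j$, an ordinary deletion removes a planted point with conditional probability at least $p=(1-2\zeta)j/s$. Compare with independent trials of success probability $p$, and note that $pM=O(\varepsilon b)$. By the maximal form of Bernstein's inequality, except with probability $e^{-\Omega(\varepsilon b)}$, the first $i$ such deletions remove at least $pi-\zeta\varepsilon b$ planted points, for every $i\le M$.

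Suppose that the epoch has $i$ ordinary deletions and $M-i$ ordinary additions. Since $j>b$,
$$\frac{j'}j\le\exp\Big(-(1-2\zeta)\frac is+3\zeta\varepsilon\Big),\qquad \frac{b(s')}{b}\ge\exp\Big((1-\vartheta)\frac{M-2i}s-o(\varepsilon)\Big).$$
The first exponent minus the second is at most
$$-(\vartheta-2\zeta)\frac is-(1-\vartheta)\frac{M-i}s+4\zeta\varepsilon\le-(\vartheta-6\zeta)\varepsilon<0 .$$
So $j'/b(s')\le j/b\le2$, as claimed. There are at most $T+1$ epochs, and by (9) their exceptional probabilities sum to $o(1)$.

(b) The chains on $X_0$ and $X_\ell$ agree until the size reaches $\ell$. When $|S|\le2\ell$, an addition raises $U$ by at most $2\gamma\ell$, so it is accepted with probability at least $\frac12n^{-1/2}$. The size then increases with probability at least $\frac14n^{-1/2}$, and decreases with probability at most $2n^{-3/4}$.

By the gambler's ruin estimate, the size passes from $2\ell$ to $\ell$ before exceeding $2\ell$ with probability at most $e^{-\ell}$. There are at most $T$ attempts, and $\log T=o(\ell)$. So (b) follows from (a). □
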